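# A complete separation criterion for triangular systems of analytic regressions

Claude

*Autonomous unpublished manuscript*

**Summary.** We study triangular systems in which each variable follows a prescribed regression family and depends on prescribed scores of its parents through a linear predictor with free intercept and slopes. We assume that the densities are positive and analytic at all values of the predictor, that the scores have exponential moments and that a non-degeneracy condition holds. The usual generalized linear models with unrestricted predictors qualify. For such systems we give a graphical condition which is necessary and sufficient for a conditional independence to hold at all parameter values. On a non-empty open set of parameter values there are no other independences. This set has full measure if the scores are bounded, and also for systems of linear Gaussian and logistic regressions. When every variable enters the predictors untransformed, the criterion reduces to ordinary separation, so faithful parameter values exist for every parent graph.

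*Keywords*: Ancillarity; Chain graphs; Directed acyclic graphs; Faithfulness; Generalized linear models; Separation

## 1. Introduction

### 1.1. *Triangular systems and induced dependences*

Let the nodes $N=(1,\ldots,d)$ of a directed acyclic graph, the parent graph, be ordered so that arrows point from larger to smaller numbers. A triangular system over this graph has joint density

$$
f_N=\prod_{j=1}^d f_{j|\mathrm{par}_j}.
$$

If the variables are regrouped for an analysis with joint responses, each pair receives a new conditioning set. We then want to know which pairs remain independent and which become dependent.

Wermuth and Cox (2004) addressed this with their theorem 4, on which the edge matrices of induced chain graphs in their theorem 6 rest. By its part (a), a partial correlation which vanishes in all linear systems over the graph signals an independence in all triangular systems. By part (b), any other pair is dependent for some members of a family of distributions, provided that the trivariate families along a suitable path are association inducing.

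The proviso in part (b) is awkward to check. Their sufficient condition for it is completeness of certain conditional distributions, and this fails as soon as a variable with three or more values lies between two binary neighbours. Also, the theorem treats one pair at a time, and it does not say what happens when the proviso fails.

More is known for particular families. A distribution is faithful if its independences are just those given by the $d$-separation criterion of Pearl (1988). Geiger and Pearl (1990) showed that this criterion cannot be improved when the distributions are unrestricted. Almost all parameter values are faithful in linear Gaussian systems (Spirtes *et al.*, 1993) and in discrete systems with unrestricted conditional tables (Meek, 1995). The work closest to ours is by Boeken *et al.* (2026). They proved that faithfulness is typical in unrestricted systems. For conditional exponential families they proved, under regularity conditions, that almost all parameter values are faithful *if one faithful value exists*. Such a value need not exist, as Section 7.1 illustrates.

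We settle both the existence question and the question of what replaces $d$-separation for the systems of regressions defined in Section 2.1. These have analytic response families, linear predictors with free coefficients, and scores with exponential moments, and they satisfy a non-degeneracy condition. Continuous, count and categorical responses may be mixed freely. For this class theorem 1 strengthens theorem 4 of Wermuth and Cox in three ways.

(a) The proviso is replaced by a necessary and sufficient condition, which is found by examining one regression family at a time. It also identifies the independences that the parent graph misses.

(b) All possible dependences occur together, for all sets of variables and all conditioning sets, on an open set of parameter values.

(c) This set has full measure for bounded scores, and for systems of linear Gaussian and logistic regressions.

We make no claim for families outside this class.

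### 1.2. *Outline of the paper*

Section 2 introduces the regression families and the separation criterion. In Section 3 an independence that persists for weak effects is turned into an identity between power series. Section 4 removes the conditioning variables from this identity, and Section 5 deduces separation from what remains. The main results are in Section 6. An example and the limits of the results are discussed in Section 7.

## 2. Regression families and block graphs

### 2.1. *Triangular systems of regressions*

Variable $Y_j$ takes values in a standard Borel space with a $\sigma$-finite measure $\mu_j$. We prescribe a family of positive densities $f_j(y|\eta)$, $\eta\in\mathbb R^{q_j}$, and write $E_\eta$ for expectation under it. Any dispersion parameters are fixed at arbitrary values.

For each arrow $j\leftarrow k$ we also prescribe a vector-valued *score* $T_{jk}=t_{jk}(Y_k)$ which is not almost surely constant. It may be $Y_k$ itself, a transformation of $Y_k$ or a vector of indicators. We say that this score *sits at* $k$ and *enters* $j$. With $T_j$ the vector of all scores entering $j$, the joint density is

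$$
p(y;\alpha,B)=\prod_{j=1}^d f_j(y_j|\eta_j),\qquad \eta_j=\alpha_j+B_jT_j. \tag{1}
$$

All elements of the intercepts $\alpha_j$ and of the slope matrices $B_j$ range freely over $\mathbb R$. We put $\sigma_k(y)=1+\sum_j\|t_{jk}(y)\|$, the sum being over the children of $k$. Two conditions are assumed throughout.

*Condition 1* (analyticity and moments). Each point of $\mathbb R^{q_j}$ has a complex neighbourhood in which, for every $y$, the function $f_j(y|\eta)$ is holomorphic in $\eta$ and $|f_j(y|\eta)|\le H_j(y)$, where $\int H_j\exp(\kappa\sigma_j)\,\mathrm d\mu_j<\infty$ for some $\kappa>0$.

*Condition 2* (non-degeneracy). For each node $j$ with a parent there is a line $\eta_0+xe$, $x\in\mathbb R$, on which the likelihood $L_y(x)=f_j(y|\eta_0+xe)$ has at least one of the following properties.

(i) $L_y(x)=h(y)\exp\{\tau(x)w(y)-\phi(x)\}$, where $\tau$ and $\phi$ are analytic, $\tau$ is not constant and the real statistic $w$ is not concentrated on a finite set.

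(ii) For all $y$ in a set of positive measure and all $r,s\ge1$, the functions $L_yL_y^{(r+s)}$ and $L_y^{(r)}L_y^{(s)}$ are linearly independent.

Either property implies that the distribution of $Y_j$ varies with $\eta$.

### 2.2. *Families which satisfy the conditions*

Write $\ell_r=L^{(r)}/L$. In case (i), $\ell_r$ is a polynomial in $w$ with coefficients analytic in $x$, and we regard $w$ as a free real variable.

*Lemma 1* (derivatives of likelihoods). The functions $\ell_{r+s}$ and $\ell_r\ell_s$ are linearly independent for all $r,s\ge1$

(a) as functions of $(x,w)$, in case (i) of condition 2, and

(b) as functions of $x$, if $L$ is positive, analytic and not constant and has a finite positive limit as $x\to\infty$.

*Proof.* For case (a) take an interval on which $\tau'\ne0$, and let $z=\ell_1=\tau'w-\phi'$. Since $E(z)=0$ and $E(\partial z/\partial x)=-E(z^2)$, we have

$$
\partial z/\partial x=\gamma z-\iota,\qquad \gamma=\tau''/\tau',\qquad \iota=E(z^2)>0.
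$$

The recursion $\ell_{r+1}=\partial\ell_r/\partial x+z\ell_r$ shows that $\ell_r$ is a monic polynomial in $z$, of the form $z^r+\binom r2\gamma z^{r-1}+\ldots$. If $\gamma$ vanishes identically it is $z^r-\binom r2\iota z^{r-2}+\ldots$. Linear dependence would therefore force $\ell_{r+s}=\ell_r\ell_s$. This is impossible because $\binom{r+s}2-\binom r2-\binom s2=rs\ne0$.

For case (b) scale the limit to 1 and put $n=r+s$. As $L$ is not a polynomial, none of its derivatives vanishes on an interval. Linear dependence would thus give $L^{(n)}=\lambda L^{(r)}L^{(s)}/L$ for a constant $\lambda$.

Take $0<\epsilon<\frac12$ and $x_0$ such that $|L-1|\le\epsilon$ on $[x_0,\infty)$. By continuity there is a length $a>0$ for which the maximum of $|L^{(n)}|$ on $J=[x_0,x_0+a]$ equals $\epsilon a^{-n}$. The Taylor polynomial of $L-1$ of degree $n-1$, at any point of $J$, is then bounded on $J$ by $2\epsilon$. Rescale $J$ to unit length and use the equivalence of norms on polynomials of this degree. This gives $|L^{(m)}|\le c_n\epsilon a^{-m}$ on $J$ for $0<m<n$, where $c_n$ depends only on $n$. The differential equation now yields $\epsilon\le2|\lambda|c_n^2\epsilon^2$, which is false for small $\epsilon$. □

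Condition 1 holds for an exponential family whenever the canonical parameter is an analytic function of $\eta$ with values inside the natural parameter space, and the scores sitting at the node grow at most linearly in the canonical statistic. Case (i) of condition 2 covers Gaussian regression, and also Poisson, negative binomial, gamma and inverse Gaussian regressions with logarithmic link.

By lemma 1, case (ii) covers discrete responses for which some category has a probability tending to 1 along a line. Examples are logistic, probit, complementary log–log, multinomial logistic and proportional odds regressions.

The families need not be exponential. For $L=(1+x^2)^{-\nu}$, $\nu>0$, the rational function $\ell_r\ell_s/\ell_{r+s}$ tends to $\prod_{m=0}^{s-1}(\nu+m)/(\nu+r+m)$ as $x\to\sqrt{-1}$. As $x\to\infty$ it tends to the strictly larger product with $2\nu$ in place of $\nu$. Thus regression with Student $t$ errors is included if the scores sitting at that node are bounded.

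### 2.3. *Block graphs and separation*

Let $I$, $K$ and $C$ be disjoint sets of nodes, with $I$ and $K$ non-empty, and let $O=I\cup K\cup C$. We visit the nodes in the order $1,\ldots,d$, so that children come before their parents, and make the following definitions at node $j$.

(a) If $j\in O$, its only *output* is $Y_j$. Otherwise it has one output $T_{cj}$ for each child $c$ that has been declared open.

(b) The *blocks* of $j$ are the classes of the finest partition of its outputs into groups which are mutually independent under $f_j(\cdot|\eta)$ for every $\eta$. A node without outputs has no blocks.

(c) A block is *ancillary* if its distribution does not depend on $\eta$, and it is *responsive* otherwise. Node $j$ is *open* if it has a responsive block.

The finest partition exists because the common refinement of two partitions into independent groups is again such a partition.

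The *block graph* has the blocks as its vertices. For each responsive block of a node $j$ and each parent $k\notin C$ of $j$, it has an arrow into that block from the block of $k$ containing $T_{jk}$. For $k\in I\cup K$ the latter block is understood to be $Y_k$.

We call $I$ and $K$ *block separated* given $C$ if no path in the block graph, whatever the directions of its arrows, joins a block of $I$ to a block of $K$. In matrix form, let the graph have $n$ vertices and edge matrix $\mathcal A$, with 1s on the diagonal and at the positions of the arrows and 0s elsewhere. The criterion is then

$$
[(\mathcal A+\mathcal A^{\mathrm T})^n]_{I,K}=0. \tag{2}
$$

The construction refines the form of $d$-separation in which non-ancestors of $O$ and arrows leaving $C$ are deleted; see Darwiche (2009), chapter 4. It differs from the criterion of Geiger *et al.* (1990), whose additional independences come from deterministic variables.

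*Lemma 2* (separation implies independence). If $I$ and $K$ are block separated given $C$, then $I\perp\!\!\!\perp K|C$ for all $(\alpha,B)$.

*Proof.* Fix $y_C$ and generate the variables outside $C$ from their regressions, with the scores sitting in $C$ held at their given values. The integral of $u(y_I)v(y_K)p(y)$ over the variables outside $C$ is the expectation, in this process, of

$$
u(Y_I)\,v(Y_K)\prod_{c\in C}f_c(y_c|\eta_c).
$$

Given the nodes with larger numbers, the blocks of a node are independent. An ancillary block has a fixed distribution, and that of a responsive block depends only on its parents in the block graph. Hence blocks in different connected components are independent.

The factor for $c\in C$ is a function of blocks in the component of $Y_c$. The expectation is therefore a product of two terms: one for the components that meet $I$, which does not involve $v$, and one for the other components, which does not involve $u$. This factorization is the required independence. □

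## 3. Expansions around mutual independence

### 3.1. *Formal expectations*

At $B=0$ the variables are mutually independent. We expand density (1) there as a power series in the elements of $B$. After integration such series may diverge, so we treat them as formal series. Their coefficients will be real analytic functions on a Euclidean space. Series of this kind form an integral domain: a product vanishes only if one of its factors does.

A *test function* is a finite sum of products $\prod_jg_j(y_j)$, where each $|g_j|$ is bounded by a polynomial in $\sigma_j$. Each coefficient in the expansion of $p$ is a finite sum of products of derivatives of the $f_j$ at $\alpha_j$ and monomials in the scores. By condition 1 and Cauchy's inequality, we may multiply by a test function $g$ and integrate each coefficient, and the result is analytic in $\alpha$. We denote the series so obtained by $\mathsf E[g]$.

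Integration in the order $1,\ldots,d$ gives two rules. First, $\mathsf E[1]=1$, and if $u$ depends only on nodes after $j$ then $\mathsf E[u]$ involves only the parameters of those nodes. Secondly, for such a $u$ and a test function $g(y_j)$ with mean $m(\eta)=E_\eta(g)$,

$$
\mathsf E[gu]=\mathsf E[m(\alpha_j+B_jT_j)\,u], \tag{3}
$$

where $m$ is replaced by its Taylor series at $\alpha_j$.

Let $M$ be a linear map from test functions to series. Two algebras $\mathcal U$ and $\mathcal V$ of test functions, both containing the constants, are called *independent under* $M$ if

$$
M[uv]\,M[1]=M[u]\,M[v]\qquad(u\in\mathcal U,\ v\in\mathcal V). \tag{4}
$$

We write $\mathcal U[T]$ for the algebra generated by $\mathcal U$ and the components of a vector $T$.

For each $Y_j$ fix a countable field of sets that generates its $\sigma$-field. The algebra generated by $Y_j$ will mean the span of the indicators of these sets, whereas the algebra generated by a score consists of the polynomials in it. Let $\mathcal U_0$ and $\mathcal V_0$ be generated by the variables in $I$ and in $K$ respectively. Both have countable spanning sets.

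### 3.2. *Independence for weak effects*

Let $\mathsf F[g]$ be defined as $\mathsf E[g]$ is, except that $y_C$ is held fixed instead of being integrated out. Let $Z$ be the set of those $(\alpha,B)$ for which $I\perp\!\!\!\perp K|C$ holds at $(\alpha,\delta_lB)$ along some sequence of non-zero $\delta_l\to0$.

*Lemma 3* (passage to formal independence). If $Z$ is not a Lebesgue null set then, for almost every $y_C$, the algebras $\mathcal U_0$ and $\mathcal V_0$ are independent under $\mathsf F$.

*Proof.* Fix $(\alpha,B)$. Write $p_\delta$ for the density at $(\alpha,\delta B)$ and $P_n$ for its Taylor polynomial of degree $n$ in $\delta$. We first show that

$$
\int|p_\delta-P_n|=O(|\delta|^{n+1}). \tag{5}
$$

Let $\sigma=\sum_j\sigma_j(y_j)$ and $H=\prod_jH_j(y_j)$, with $H_j$ taken from condition 1 at $\alpha_j$. For some $\rho>0$, the function $p_\delta(y)$ is holomorphic in $\delta$ and bounded by $H$ on $|\delta|\le\rho/\sigma$. Put $\lambda=|\delta|\sigma/\rho$. Cauchy's inequality gives

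$$
|p_\delta-P_n|\le2H\lambda^{n+1}\quad\text{if }\lambda\le\tfrac12,\qquad
|P_n|\le2^{n+2}H\lambda^{n+1}\quad\text{if }\lambda>\tfrac12 .
$$

Both bounds have integrals of order $|\delta|^{n+1}$. Since $p_\delta$ and $P_n$ both integrate to 1, the integral of the positive function $p_\delta$ over $\{\lambda>\frac12\}$ is of this order as well. This proves equation (5).

For bounded $g$ let $F_\delta[g](y_C)$ be the integral of $gp_\delta$ over the variables outside $C$. The independence $I\perp\!\!\!\perp K|C$ is equivalent to

$$
F_\delta[uv]F_\delta[1]-F_\delta[u]F_\delta[v]=0 \tag{6}
$$

for almost every $y_C$ and all $u\in\mathcal U_0$, $v\in\mathcal V_0$.

For $(\alpha,B)\in Z$ we may thin the sequence so that $\sum|\delta_l|<\infty$. By equation (5), the remainders of $F_{\delta_l}[g]$ after the term of degree $n$, divided by $\delta_l^n$, then have summable $L^1$-norms. They therefore tend to 0 almost everywhere. It follows that each homogeneous part of $\mathsf F[uv]\mathsf F[1]-\mathsf F[u]\mathsf F[v]$ vanishes at $(\alpha,B)$ for almost every $y_C$.

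The parameter values with this last property form a measurable set which contains $Z$ and so has positive measure. By Fubini's theorem, for almost every $y_C$ the homogeneous part vanishes on a parameter set of positive measure. Being analytic in $(\alpha,B)$, it vanishes identically. Only countably many degrees and pairs $(u,v)$ need to be considered, so one exceptional null set of values $y_C$ suffices. □

## 4. Removing the conditioning set

The next lemma takes the place of completeness. It is related to weak transitivity (Pearl, 1988) and to lemma 5 of Wermuth and Cox (2004), which builds on Darroch (1962). Those results concern a pair that is independent both with and without a further conditioning variable. Here we exploit independence at all slopes of that variable.

*Lemma 4* (one conditioning node). Let $\ell_0=1,\ell_1,\ldots$ be analytic functions of $(x,w)$ such that $\ell_{r+s}$ and $\ell_r\ell_s$ are linearly independent for all $r,s\ge1$. Let $M[1]\ne0$, and suppose that $M$ involves none of $x$, $w$ and the vector $\beta$. For a vector $T$ of scores define

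$$
M'[g]=\sum_{n\ge0}\ell_n\,M[g(\beta^{\mathrm T}T)^n]/n!.
$$

If $\mathcal U$ and $\mathcal V$ are independent under $M'$ then, under $M$, either $\mathcal U[T]$ is independent of $\mathcal V$ or $\mathcal U$ is independent of $\mathcal V[T]$.

*Proof.* We allow constants from the field of fractions of the series in which $M$ takes its values, and normalize to $M[1]=1$. Equation (4) is unaffected by subtracting constants from $u$ and $v$, so we take them to be centred, with $M[u]=M[v]=0$. Write $g_n=M[g(\beta^{\mathrm T}T)^n]/n!$, which is homogeneous of degree $n$ in $\beta$. The hypothesis is

$$
\Big\{\sum_n\ell_n\,(uv)_n\Big\}M'[1]=\Big(\sum_{r\ge1}\ell_ru_r\Big)\Big(\sum_{s\ge1}\ell_sv_s\Big). \tag{7}
$$

The term of $M'[1]$ of degree 0 in $\beta$ is 1, and no $\ell_n$ is the zero function.

Suppose that, for some $u$ and $v$, both factors on the right are non-zero. Let $r$ and $s$ be least with $u_r\ne0$ and $v_s\ne0$. Comparing the terms of lowest degree in equation (7) gives

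$$
\ell_{r+s}\,(uv)_{r+s}=\ell_r\ell_s\,u_rv_s .
$$

Here $(uv)_{r+s}$ and $u_rv_s\ne0$ are free of $(x,w)$. Clear denominators, select a non-zero coefficient on the right and evaluate it at a point where it does not vanish. The result is a non-trivial real linear relation between $\ell_{r+s}$ and $\ell_r\ell_s$, contrary to assumption.

Hence either all $u_r$ vanish for every centred $u$, or all $v_s$ vanish for every centred $v$. By symmetry assume the latter. Equation (7) then gives $(uv)_n=0$ for all $n$. Thus $M[vQ]=M[uvQ]=0$ for every monomial $Q$ in $T$, which is independence of $\mathcal U[T]$ and $\mathcal V$. □

For the rest of this section and in Section 5, the slopes of all arrows leaving $C$ are set to 0, and $T_j$ contains only the scores sitting outside $C$. The nodes outside $C$ then form a triangular system by themselves, to which $\mathsf E$ now refers. Let $C'$ consist of the nodes in $C$ that have a parent outside $C$.

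*Lemma 5* (splitting the conditioning set). If $Z$ is not a null set, there is a split of $C'$ into $C_1$ and $C_2$ such that $\mathcal U_0[T_c:c\in C_1]$ and $\mathcal V_0[T_c:c\in C_2]$ are independent under $\mathsf E$.

*Proof.* For each $c\in C'$ take the line of condition 2, and substitute $\alpha_c=\eta_0+x_ce$ and $B_c=e\beta_c^{\mathrm T}$ in lemma 3. After division by the positive factor $\prod_{c\in C}f_c(y_c|\alpha_c)$, the series $\mathsf F[g]$ becomes

$$
\mathsf E\Big[g\prod_{c\in C'}\sum_{n\ge0}\ell_{c,n}\,(\beta_c^{\mathrm T}T_c)^n/n!\Big], \tag{8}
$$

where $\ell_{c,n}$ is formed from the likelihood at $y_c$. Independence under expression (8) holds for almost every $y_C$.

At the nodes for which we use case (ii), Fubini's theorem lets us fix values $y_c$ with the property stated there, in such a way that independence still holds for almost all values of the remaining $y_c$. At the other nodes of $C'$, case (i) applies, and each coefficient of equation (4) is a polynomial in $w(y_c)$. Since $w$ is not concentrated on a finite set, the identities extend, one node at a time, to all real values of $w$.

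By lemma 1, every factor in expression (8) now satisfies the assumption of lemma 4, and different factors involve different variables $x_c$, $w_c$ and $\beta_c$. We use lemma 4 to remove the factors one by one. At each step $M[1]$ has constant term 1, and $T_c$ is adjoined to one of the two algebras. □

## 5. From formal independence to separation

We write $D_e$ for the derivative with respect to $\eta$ in direction $e$.

*Lemma 6* (responsive blocks transmit all orders). For every responsive block and every $n\ge1$ there are a function $g$ in the algebra generated by the block and a direction $e$ such that $D_e^nE_\eta(g)$ is not identically 0.

*Proof.* Otherwise every $E_\eta(g)$ is a polynomial of degree less than $n$ on every line. Consider the $n$th difference of the distributions of the block at $\eta,\eta+e,\ldots,\eta+ne$. This signed measure integrates all such $g$ to 0, so it is the zero measure. For a block $Y_j$ this is because the field is generating, and for a block of scores it is because the measure has an exponential moment.

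The probability of any event in the block, at $\eta+le$, is therefore a polynomial in the integer $l$. Being bounded, it is constant. As $\eta$ and $e$ are arbitrary, the block is ancillary, which is a contradiction. □

*Lemma 7* (colouring the block graph). If $Z$ is not a null set, then $I$ and $K$ are block separated given $C$.

*Proof.* Take the split of lemma 5. Colour red the variables in $I$ and the scores entering $C_1$, and colour blue the variables in $K$ and the scores entering $C_2$. We visit the nodes outside $C$ in increasing order, colouring further scores so as to maintain two properties on arrival at node $j$.

(a) The coloured scores are those entering $C'$ or an open node before $j$.

(b) The algebras generated by the red and by the blue variables and scores at nodes $j,\ldots,d$ are independent under $\mathsf E$.

They hold initially by lemma 5. By property (a), all outputs of $j$ are already coloured on arrival at $j$.

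*Step 1: each block of $j$ has one colour.* Let $g$ and $h$ lie in the red and in the blue algebra at node $j$ alone. Setting all slopes to 0 in property (b) gives

$$
E_\eta(gh)=E_\eta(g)\,E_\eta(h)\qquad\text{for all }\eta. \tag{9}
$$

If $j\notin O$, the exponential moments and equation (9) make the red outputs independent of the blue outputs for every $\eta$. No block can then contain both colours. If $j\in I$, a blue score sitting at $j$ would be uncorrelated with the indicators of all sets in the generating field for $Y_j$. It would thus be almost surely constant, which is excluded. So all coloured scores sitting at $j$ are red, like $Y_j$. The case $j\in K$ is symmetric.

If $j$ is not open, or has no parent outside $C$, we pass to the next node. Otherwise two more steps are needed.

*Step 2: all responsive blocks of $j$ have the same colour.* If not, lemma 6 gives a red $g$ and a blue $h$ with non-constant means $m$ and $\tilde m$. By analyticity we can choose $\alpha_j$ and $e$ with $D_em(\alpha_j)D_e\tilde m(\alpha_j)\ne0$. Put $B_j=e\beta^{\mathrm T}$ and set the other slopes to 0. By equations (3) and (9), the part of $\mathsf E[gh]-\mathsf E[g]\mathsf E[h]$ of degree 2 in $\beta$ is

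$$
D_em(\alpha_j)\,D_e\tilde m(\alpha_j)\,\mathrm{var}(\beta^{\mathrm T}T_j).
$$

The variance is taken at $B=0$ and is positive for some $\beta$, because scores are not constant. This contradicts property (b).

*Step 3: the scores entering $j$ may be given that colour.* Suppose that the colour is red. Let $u$ and $v$ lie in the red and in the blue algebra at the nodes after $j$. Let $g$ belong to the algebra of a responsive block of $j$ and have mean $m$. Property (b) gives $\mathsf E[guv]=\mathsf E[gu]\mathsf E[v]$. With $B_j=e\beta^{\mathrm T}$, equation (3) shows that the part of degree $n$ in $\beta$ reads

$$
D_e^nm(\alpha_j)\,\big\{\mathsf E[(\beta^{\mathrm T}T_j)^nuv]-\mathsf E[(\beta^{\mathrm T}T_j)^nu]\,\mathsf E[v]\big\}=0.
$$

For each $n\ge1$, lemma 6 provides $g$ and $e$ for which the first factor is not the zero function. The second factor does not depend on this choice, so it vanishes. We may therefore colour all scores in $T_j$ red, and properties (a) and (b) hold at the next node.

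Finally give each block $Y_c$, $c\in C'$, the colour of $T_c$; the other blocks in $C$ are isolated. Every arrow of the block graph now joins two blocks of the same colour. The blocks of $I$ are red and those of $K$ are blue, so no path connects them. □

## 6. Relations induced by triangular systems of regressions

### 6.1. *Independences and dependences*

We call a parameter value *exact* if, for all disjoint $I$, $K$ and $C$, the independence $I\perp\!\!\!\perp K|C$ holds at that value if and only if $I$ and $K$ are block separated given $C$.

*Theorem 1* (complete separation criterion). Let system (1) satisfy conditions 1 and 2.

(a) The independence $I\perp\!\!\!\perp K|C$ holds for all $(\alpha,B)$ if and only if $I$ and $K$ are block separated given $C$.

(b) For Lebesgue almost every $(\alpha,B)$, the value $(\alpha,\delta B)$ is exact for all sufficiently small $\delta\ne0$. The exact values form a non-empty open set.

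(c) Almost every parameter value is exact if all scores are bounded. The same is true if each node follows a linear Gaussian regression with fixed variance or a binary logistic regression, with scores $T_{jk}=Y_k$.

*Proof.* For a triple that is not block separated, the set $Z$ is null by lemma 7. There are finitely many triples, so with lemma 2 we obtain part (a) and the first assertion of part (b).

By Scheffé's lemma, the density is continuous in $L^1$ as a function of the parameters. Equation (6) is preserved under $L^1$-limits, as is seen by passing to an almost everywhere convergent subsequence; see also Lauritzen (2024). The set $W$ of inexact values is thus a finite union of closed sets. This completes part (b).

For part (c), we claim that for each $(\alpha,B)$ and $\delta_0>0$ the density $p_\delta(y)$ is holomorphic in $\delta$ on a disc about $\delta_0$, with an integrable bound there. If the scores are bounded, the predictors at $\delta_0$ lie in compact sets. These are covered by finitely many of the neighbourhoods in condition 1, and the claim follows.

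In the other case fix the values of the binary variables. The product of the Gaussian factors is $\exp(-Q_\delta)$, where $Q_\delta$ is a quadratic polynomial in the Gaussian variables. By triangularity its quadratic part is positive definite at $\delta_0$. Its real part stays uniformly positive definite nearby, which gives an integrable bound.

A logistic factor is $1/\{1+\exp(\pm z)\}$ with $z=\alpha_j+\delta S$ and $S$ real. Let $S_0=2(|\alpha_j|+1)/\delta_0$, and take $\mathrm{Re}\,\delta\ge\delta_0/2$ and $|\mathrm{Im}\,\delta|\le\pi/(2S_0)$. Then $|\mathrm{Re}\,z|\ge1$ if $|S|\ge S_0$, and $|\mathrm{Im}\,z|\le\pi/2$ otherwise. In both cases the denominator has modulus at least $1-\exp(-1)$. This proves the claim.

The left-hand side of equation (6) is therefore analytic in $\delta>0$ for almost every $y_C$. If an independence holds for uncountably many $\delta>0$, it holds along a sequence accumulating in $(0,\infty)$, and hence for all $\delta>0$. By part (b), then, almost every $(\alpha,B)$ has only countably many $\delta>0$ with $(\alpha,\delta B)\in W$. Fubini's theorem gives a $\delta>0$ for which $\{(\alpha,B):(\alpha,\delta B)\in W\}$ is null. This set is an invertible linear image of $W$, so $W$ is null. □

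The passage from some to almost all parameter values by analyticity follows the approach of Spirtes *et al.* (1993), Meek (1995) and Boeken *et al.* (2026). Parts (a) and (b) do not require marginal densities to be analytic in the slopes.

*Corollary 1* (existence of faithful regressions). In addition to conditions 1 and 2, suppose that

(a) no score sitting at a node with parents is ancillary and

(b) no two scores sitting at the same node are independent for all $\eta$.

Then block separation coincides with $d$-separation, and theorem 1 holds with 'faithful' in place of 'exact'. In particular this is so when all scores are one-to-one functions of their variables.

*Proof.* By induction over the nodes, each node in $O$ and each ancestor of $O$ has just one block, which is responsive if the node has parents. Other nodes have none. The block graph is thus the subgraph on $O$ and its ancestors, with the arrows leaving $C$ deleted.

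On these nodes form the undirected graph which joins adjacent nodes and also nodes with a common child among them. By Lauritzen *et al.* (1990), $d$-separation fails if and only if this graph has a path from $I$ to $K$ avoiding $C$. Inserting the common children turns such a path into a connection in the block graph. Conversely, a node of $C$ on a path in the block graph is a common child of its two neighbours, which lie outside $C$, and so it can be bypassed.

One-to-one scores satisfy assumption (a) by condition 2. They satisfy assumption (b) because they determine each other and are not constant. □

### 6.2. *Induced chain graphs*

Arrange the nodes in any sequence of chain components. Let $i$ lie in component $g$, let $r$ be the union of the components explanatory to $g$, and take $k\ne i$ in $g\cup r$. The $ik$-edge refers to the conditioning set $C=r\setminus\{k\}$ in a multivariate regression chain and to $C=(g\cup r)\setminus\{i,k\}$ in a blocked concentration chain. A concentration regression chain uses the first set for arrows and the second for lines.

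*Theorem 2* (chain graphs induced by prescribed regressions). Let conditions 1 and 2 hold. In each of the three types of chain graph, the independence attached to an $ik$-edge holds throughout system (1) if and only if equation (2) holds for $I=\{i\}$, $K=\{k\}$ and the relevant $C$. At any exact parameter value every other edge represents a dependence, simultaneously for all choices of chain components.

Under the assumptions of corollary 1, these graphs have the edge matrices given in theorem 6 of Wermuth and Cox (2004).

*Proof.* The first two assertions follow from theorem 1. The last follows from corollary 1, since a 0 in those edge matrices is equivalent to $d$-separation of the pair by its conditioning set (Marchetti and Wermuth, 2009). □

## 7. Using the results

### 7.1. *A system with no faithful parameter value*

Suppose that Gaussian, gamma, Poisson and logistic regressions, as listed in Section 2.2, are combined with untransformed explanatory variables. Corollary 1 then applies to every parent graph, so no edge of an induced chain graph is redundant.

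With transformed variables the answer can differ. Let node 4 have the binary parent 5 and the children 1, 2 and 3. Let $Y_4$ be Gaussian with mean 0 and variance $\exp(\alpha_4+B_4Y_5)$. Let $Y_1$, $Y_2$ and $Y_3$ follow logistic regressions on $\mathrm{sign}(Y_4)$, $|Y_4|$ and $Y_4$ respectively.

For $I=\{1\}$, $K=\{2,5\}$ and $C$ empty, node 3 is not open. The outputs of node 4 are its sign and its modulus. They form two blocks, and the sign is ancillary. Hence $1\perp\!\!\!\perp\{2,5\}$ for all parameter values, although the parent graph does not imply it.

For $I=\{1\}$, $K=\{5\}$ and $C=\{3\}$, the outputs are $\mathrm{sign}(Y_4)$ and $Y_4$, which form one responsive block. At every exact parameter value, conditioning on $Y_3$ therefore makes $Y_1$ and $Y_5$ dependent, even though node 3 lies on no path between them and the graph has no collision node.

### 7.2. *Scope of the results*

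Interactions may be added to a predictor as further functions of $T_j$ with free coefficients. The proof of lemma 2 is unchanged, and the exact values of the smaller model are exact in the larger one. Thus part (a) of theorem 1 continues to hold, and the exact values still form a non-empty open set.

Free intercepts and an unrestricted range for the predictors cannot simply be dropped. If we impose $\alpha_3=0$ in the example, symmetry gives $\Pr(Y_3=1|Y_5)=\frac12$ for all slopes, although nodes 3 and 5 are not block separated. The same independence arises if $Y_3$ follows a linear probability model in $\tanh(Y_4)$, whose predictor is confined to $(0,1)$.

Two questions are left open. We do not know whether theorem 1 holds without condition 2. Nor have we proved its part (c) for all unbounded scores. For log-linear Poisson regressions on untransformed counts, for instance, we obtain the criterion and the conclusions of part (b), but not that almost every parameter value is faithful.

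## References

Boeken, P., Forré, P. and Mooij, J. M. (2026) Are Bayesian networks typically faithful? *Preprint arXiv:2410.16004*, version of September 2026.

Darroch, J. N. (1962) Interactions in multi-factor contingency tables. *J. R. Statist. Soc.* B, **24**, 251–263.

Darwiche, A. (2009) *Modeling and Reasoning with Bayesian Networks*. Cambridge: Cambridge University Press.

Geiger, D. and Pearl, J. (1990) On the logic of causal models. In *Uncertainty in Artificial Intelligence IV*. Amsterdam: North-Holland.

Geiger, D., Verma, T. and Pearl, J. (1990) Identifying independence in Bayesian networks. *Networks*, **20**, 507–534.

Lauritzen, S. L. (2024) Total variation convergence preserves conditional independence. *Statist. Probab. Lett.*, **214**, 110200.

Lauritzen, S. L., Dawid, A. P., Larsen, B. and Leimer, H.-G. (1990) Independence properties of directed Markov fields. *Networks*, **20**, 491–505.

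Marchetti, G. M. and Wermuth, N. (2009) Matrix representations and independencies in directed acyclic graphs. *Ann. Statist.*, **37**, 961–978.

Meek, C. (1995) Strong completeness and faithfulness in Bayesian networks. In *Proc. 11th Conf. Uncertainty in Artificial Intelligence*, pp. 411–418. San Francisco: Morgan Kaufmann.

Pearl, J. (1988) *Probabilistic Reasoning in Intelligent Systems*. San Mateo: Morgan Kaufmann.

Spirtes, P., Glymour, C. and Scheines, R. (1993) *Causation, Prediction and Search*. New York: Springer.

Wermuth, N. and Cox, D. R. (2004) Joint response graphs and separation induced by triangular systems. *J. R. Statist. Soc.* B, **66**, 687–717.
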